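# On the Convergence of Randomly Ordered Rules for Systems of Variational Inequalities in Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider variational inequalities in a Hadamard manifold that need not share a solution. They are treated one after another, with nonvanishing step sizes, by resolvent steps or by projected averaged forward steps, and their data form a stationary ergodic sequence. Assume that the iterates do not escape to infinity. If the manifold is real analytic or negatively curved, we prove that almost surely every trajectory is asymptotic to a stationary solution of the coupled system, and we describe all such solutions. No contraction, error bound or moment condition is needed. Convergence of cyclic rules with any number of inequalities follows, as does convergence in distribution under independent sampling. The latter holds in every Hadamard manifold if the sampled inequality is solvable with positive probability. For uniform sampling of $m\ge3$ proximal maps on a set of diameter $D$, the worst-case Wasserstein distance between the laws of iterates $n$ and $n+1$, where $n\ge m$, has exact order $D\log m/\log n$.

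**Keywords:** system of variational inequalities; Hadamard manifold; monotone vector field; random function iteration; stationary solution

**MSC:** 47H09; 47J20; 53C20; 60J05; 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $F_1,F_2$ be operators on that space. In 2008, Ceng, Wang and Yao [1] studied the system of variational inequalities (SVI) which asks for $(u,v)\in C\times C$ with

$$
\begin{cases}\langle u-v+\mu_1F_1v,\;w-u\rangle\ge0&\forall w\in C,\\ \langle v-u+\mu_2F_2u,\;w-v\rangle\ge0&\forall w\in C.\end{cases}\tag{1}
$$

A solution is an orbit of period two of the maps $P_C(I-\mu_kF_k)$. If the $F_k$ are inverse strongly monotone, the steps are small and (1) is solvable, then alternating these maps converges weakly to a solution. By the theory of Bruck and Reich [2], the same holds for any number of inequalities.

In 2003, Németh [3] formulated the variational inequality problem (VIP) for a vector field $A$ and a closed convex set $C$ in a Hadamard manifold $\mathcal M$: find $u\in C$ with

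$$
\langle Au,\exp_u^{-1}w\rangle\ge0\quad\forall w\in C.\tag{2}
$$

Ceng, Shehu and Wang [4] carried (1) over to this setting. In fixed-point form their system is

$$
u=P_C\exp_v(-\mu_1A_1v),\qquad v=P_C\exp_u(-\mu_2A_2u).\tag{3}
$$

In 2021, Wang et al. [5] proposed two subgradient extragradient algorithms for it. Their convergence theorems for the system assume several inequalities along the generated sequences, and also assume that certain distances between iterates tend to zero. The underlying difficulty is that the two inequalities need not have a common solution. There may then be no point that every step approaches.

We study this difficulty for arbitrarily many inequalities, taken in cyclic or random order. Given data $(C_n,A_n,\mu_n)_{n\in\mathbb Z}$, consider the implicit system

$$
u_n\in C_n,\qquad\langle\mu_nA_nu_n-\exp_{u_n}^{-1}u_{n-1},\;\exp_{u_n}^{-1}w\rangle\ge0\quad\forall w\in C_n,\tag{4}
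$$

and its explicit counterpart $u_n=P_{C_n}\exp_{u_{n-1}}(-\mu_nA_nu_{n-1})$. Both have the form

$$
u_n=T_nu_{n-1}\quad\forall n\in\mathbb Z.\tag{5}
$$

System (3) is the explicit case of period two. For stationary random data, stationary solutions take the place of periodic ones. The question is whether the iteration $x_n=T_nx_{n-1}$ finds them.

In 2015, Ariza-Ruiz, López-Acedo and Nicolae [6] settled the cyclic case for two firmly nonexpansive maps in Hadamard spaces. Lytchak and Petrunin [7] then showed that cyclic projections onto three convex sets can fail to converge, even in a product of two trees. For random maps, the classical theory requires contraction on average [8,9]. Without contraction, the closest result is that of Hermer, Luke and Sturm [10]: in Euclidean space, independent and identically distributed, uniformly averaged maps give convergence in distribution whenever an invariant measure exists. Their rates in Hadamard spaces [11] require metric subregularity. Results for vanishing step sizes, such as [12,13], concern the different regime in which the limit is a single point.

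This paper proves the following.

1. Let $\mathcal M$ be real analytic or negatively curved. For any stationary ergodic sequence of finite compositions of resolvents, projections and averaged maps, either the iterates escape to infinity in a time-averaged sense, or almost surely every trajectory is asymptotic to a stationary solution (Theorem 1). This covers all symmetric Hadamard manifolds, including the positive definite matrices. It yields convergence of cyclic rules (Corollary 1) and extends the convergence theorem of [10] to these manifolds (Theorem 2). To our knowledge, the almost sure statement is new even in Euclidean space.
2. In every Hadamard manifold, independent sampling gives convergence in distribution if the iterates do not escape and the sampled VIP is solvable with positive probability (Theorem 3).
3. For uniform sampling of finitely many proximal maps on a bounded set, we determine the worst-case rate at which successive laws approach each other. It is logarithmic (Theorem 4).

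For (4), the fields need only be continuous and monotone. For explicit systems we require averaged forward steps, so we make no claim about the explicit algorithms of [5] under monotonicity alone.

The main idea is to replace the difference $y-x$ by the distance from $x$ to $y$ together with the endpoint at infinity of the ray from $x$ through $y$. In an analytic manifold, a step that preserves the distance also preserves this endpoint. Measured from a stationary solution in these coordinates, all the maps acquire a common fixed point.

Section 2 collects the geometric tools. Section 3 gives the algorithms and proves the convergence theorems.

## 2. Preliminaries

Throughout, $\mathcal M$ is a finite-dimensional Hadamard manifold with base point $o$. We use the following standard facts (see [14]). Closed bounded sets are compact, and the distance between two geodesics is a convex function of the parameter. The function $z\mapsto\frac12d^2(z,x)$ is $1$-strongly convex with gradient $-\exp_z^{-1}x$. Hence every nonzero finite measure $\lambda$ with compact support has a unique *barycenter*, the minimizer of $\int d^2(\cdot,y)\,\lambda(dy)$.

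For smooth curves $\alpha,\beta:[0,1]\to\mathcal M$, put

$$
c(s,t)=\exp_{\alpha(t)}\big(s\exp_{\alpha(t)}^{-1}\beta(t)\big),\qquad Y=\partial_tc,\qquad s\in\mathbb R.\tag{6}
$$

Then $Y(\cdot,t)$ is a Jacobi field along the complete geodesic $c(\cdot,t)$. If $\alpha$ and $\beta$ are geodesics, the second variation formula and the sign of the curvature give

$$
\frac12\frac{d^2}{dt^2}\,d^2(\alpha(t),\beta(t))\ge\int_0^1\|\nabla_sY\|^2\,ds.\tag{7}
$$

Let $E=T_o\mathcal M$. For $p\in\mathcal M$ and $v\in E$, exactly one geodesic ray of speed $\|v\|$ starts at $p$ and stays at bounded distance from $t\mapsto\exp_o(tv)$. Denote its point at time $1$ by $p\oplus v$.

**Proposition 1** (see [15]). *The map $(p,v)\mapsto(p,p\oplus v)$ is a homeomorphism of $\mathcal M\times E$ onto $\mathcal M\times\mathcal M$.*

Indeed, it is bijective, and it is proper because $d(p,p\oplus v)=\|v\|$. It is continuous because the two rays stay within $d(p,o)$ of each other, a bound that passes to limits.

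We write $y\ominus x$ for the vector $v$ with $x\oplus v=y$. Thus $\|y\ominus x\|=d(x,y)$.

**Definition 1.** Let $T:\mathcal M\to\mathcal M$, and let $\gamma_x:[0,1]\to\mathcal M$ be the geodesic from $x$ to $Tx$.

- $T$ is *firmly nonexpansive* if $t\mapsto d(\gamma_x(t),\gamma_y(t))$ is nonincreasing for all $x,y$.
- $T$ is *averaged* if $Tx=\exp_x(a\exp_x^{-1}Nx)$ for some $a\in(0,1)$ and some nonexpansive $N$.
- $T$ is a *step* if it is firmly nonexpansive or averaged.
- $T$ is a *flow map* if it is the time-one map of $\dot x=-\nabla f_t(x)$, where $f$ is smooth on $[0,1]\times\mathcal M$ and each $f_t$ is convex.

The forward map $x\mapsto\exp_x(-\mu Ax)$ is averaged when $x\mapsto\exp_x(-\mu'Ax)$ is nonexpansive for some $\mu'>\mu$. In Euclidean space this condition is inverse strong monotonicity with constant $\mu'/2$.

A field $A$ is *monotone* on $C$ if $\langle Ax,\exp_x^{-1}y\rangle+\langle Ay,\exp_y^{-1}x\rangle\le0$ for all $x,y\in C$.

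**Lemma 1** (cf. [16]). *Let $C$ be nonempty, closed and convex, let $A$ be continuous and monotone on $C$, and let $\mu>0$. For each $x\in\mathcal M$ there is a unique $z=Jx\in C$ with*

$$
\langle\mu Az-\exp_z^{-1}x,\exp_z^{-1}w\rangle\ge0\quad\forall w\in C.
$$

*The resolvent $J$ is firmly nonexpansive, and its fixed points are the solutions of (2).*

**Proof.** Put $Bz=\mu Az-\exp_z^{-1}x$, and fix $q\in C$ and $R>\|Bq\|$. A VIP with a continuous field on a compact convex set is solvable [3], so the VIP for $B$ on $C\cap\bar B(q,R)$ has a solution $z$. Strong monotonicity of $B$ gives

$$
d^2(z,q)\le-\langle Bz,\exp_z^{-1}q\rangle-\langle Bq,\exp_q^{-1}z\rangle\le\|Bq\|\,d(z,q).
$$

Thus $z$ is interior to the ball and solves the inequality on $C$.

Let $z,z'$ be solutions for $x,x'$. Let $\psi(t)$ be the squared distance between the geodesics from $x$ to $z$ and from $x'$ to $z'$. Adding the two inequalities and using monotonicity, we get

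$$
\tfrac12\psi'(1)=\langle\exp_z^{-1}x,\exp_z^{-1}z'\rangle+\langle\exp_{z'}^{-1}x',\exp_{z'}^{-1}z\rangle\le0.
$$

Since $\psi$ is convex, it is nonincreasing. This proves uniqueness and firm nonexpansiveness. The last assertion is immediate. $\square$

The case $A=0$ is the projection $P_C$. It shows that the fixed points of $x\mapsto P_C\exp_x(-\mu Ax)$ are also the solutions of (2).

For convex $f:\mathcal M\to\mathbb R$, the *proximal map* $Jx=\operatorname{argmin}_{z\in C}\{\mu f(z)+\frac12d^2(x,z)\}$ is firmly nonexpansive as well, and (see [6,12])

$$
2\mu f(Jx)+d^2(x,Jx)+d^2(Jx,w)\le2\mu f(w)+d^2(x,w)\quad\forall w\in C.\tag{8}
$$

**Lemma 2.** *Every step and every flow map $T$ is nonexpansive. Suppose that $d(Tx,Ty)=d(x,y)$. In (6), let $\alpha,\beta$ be $\gamma_x,\gamma_y$ for a step, and the trajectories of $x,y$ for a flow map. Then $\nabla_sY=0$ on $[0,1]^2$.*

**Proof.** For an averaged map, the distance between the geodesics from $x$ to $Nx$ and from $y$ to $Ny$ is convex and is largest at time $0$. If it has the same value at time $a$, it is constant. So both kinds of step are nonexpansive, and equality makes $d(\gamma_x(t),\gamma_y(t))$ constant. Now apply (7).

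For a flow, monotonicity of $\nabla f_t$ shows that $d(x(t),o)$ grows at rate at most $\|\nabla f_t(o)\|$, so trajectories exist on $[0,1]$. It also shows that distances between trajectories do not increase. In the case of equality, the flow therefore maps $[x,y]$ isometrically onto $[\alpha(t),\beta(t)]$. Hence $Y=-\nabla f_t(c)$ on $[0,1]^2$, and

$$
0=\tfrac12\partial_t\|\partial_sc\|^2=-\operatorname{Hess}f_t(\partial_sc,\partial_sc).
$$

The Hessian is positive semidefinite, so $\nabla_sY=-(\operatorname{Hess}f_t)\,\partial_sc=0$. $\square$

The next notion is modeled on the equality case of strong nonexpansiveness [2].

**Definition 2.** A nonexpansive map $T$ is *untwisted* if $d(Tx,Ty)=d(x,y)$ implies $Ty\ominus Tx=y\ominus x$.

Compositions of untwisted maps are untwisted, because a composition of nonexpansive maps preserves a distance only if every factor does.

## 3. Algorithms and Convergence Criteria

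Let $\mathcal N$ be the space of nonexpansive self-maps of $\mathcal M$, with the separable metrizable topology of locally uniform convergence. Each result below specifies which of the following hypotheses it uses.

**Hypothesis 1 (H1).** *Every Jacobi field in $\mathcal M$ that is parallel on an interval is parallel along the whole geodesic.*

**Hypothesis 2 (H2).** *$\theta$ is an invertible ergodic measure-preserving transformation of a probability space $(\Omega,\mathcal F,\mathbb P)$, the map $T_0:\Omega\to\mathcal N$ is measurable, and $T_n(\omega)=T_0(\theta^n\omega)$.*

**Hypothesis 3 (H3).** *Each $T_0(\omega)$ is a finite composition of steps and flow maps.*

**Hypothesis 4 (H4).** *The iterates do not escape: for some $R$,*

$$
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb P\big(d(T_k\cdots T_1o,o)\le R\big)>0.
$$

Hypothesis (H1) holds for real analytic metrics, whose Jacobi fields are analytic. It holds in negative sectional curvature, where a Jacobi field that is parallel on an interval is a constant multiple of the velocity. It also passes to products.

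In (H3), the number of factors and their averaging constants may depend on $\omega$ without any bound. Hypothesis (H4) holds whenever $T_0$ has bounded range with positive probability.

A *stationary solution* of (5) is a sequence $u_n=u_0\circ\theta^n$, with $u_0:\Omega\to\mathcal M$ measurable, that satisfies (5) almost surely. It is *causal* if $u_0$ is a measurable function of $(T_n)_{n\le0}$.

We will use the following observation repeatedly. For a real random variable $Z$,

$$
Z\circ\theta\le Z\ \text{a.s.}\quad\Longrightarrow\quad Z\text{ is a.s. constant}.\tag{9}
$$

Indeed, $\arctan Z$ and $\arctan Z\circ\theta$ have the same mean, so $Z$ is invariant.

### 3.1. The First Algorithm: Stationary Order

> **Algorithm 1: The stationary rule.**
>
> **Initialization:** Choose $x_0\in\mathcal M$ and put $n=1$.
>
> **Step 1.** Form $T_n$ from the current data, for instance as the resolvent or the projected forward step of $(C_n,A_n,\mu_n)$.
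>
> **Step 2.** Compute $x_n=T_nx_{n-1}$, increase $n$ by one and return to Step 1.

Stationary Markov sampling is included. So is random reshuffling, with one pass counted as one map. A constant sequence gives the following special case.

> **Algorithm 2: The cyclic rule.**
>
> Given maps $J_1,\dots,J_m$ and $x_0\in\mathcal M$, compute $x_n=J_m\cdots J_1x_{n-1}$.

The first lemma uses the classical principle that flat pieces of an analytic manifold extend (cf. [14]).

**Lemma 3.** *Under (H1), every finite composition of steps and flow maps is untwisted.*

**Proof.** It suffices to treat one factor $T$. Let $d(Tx,Ty)=d(x,y)>0$. By Lemma 2 and (H1), $Y(\cdot,t)$ is parallel on $\mathbb R$ for every $t$. Therefore

$$
d(c(s,0),c(s,1))\le\int_0^1\|Y(s,t)\|\,dt=\int_0^1\|\alpha'(t)\|\,dt\quad\forall s\in\mathbb R.
$$

The ray from $x$ through $y$ and the ray from $Tx$ through $Ty$ thus have equal speeds and stay at bounded distance. This says that $Ty\ominus Tx=y\ominus x$. $\square$

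The second lemma combines Krylov–Bogolyubov averaging with Cartan's barycenter argument.

**Lemma 4.** *Under (H2), hypothesis (H4) holds if and only if (5) has a stationary solution. In that case it has a causal one, and for every $x_0$ the laws of $x_n$ are tight.*

**Proof.** If $(u_n)$ is a stationary solution, then $d(x_n,u_n)\le d(x_0,u_0)$. This gives tightness and (H4).

Conversely, assume (H4). Put

$$
y_k=T_0T_{-1}\cdots T_{-k+1}o,\qquad\lambda^n=\frac1n\sum_{k=1}^n\delta_{y_k}.
$$

The point $y_k$ has the law of $T_k\cdots T_1o$, and $y_{k+1}\circ\theta=T_1y_k$. Writing $\#$ for push-forward, we have

$$
\|T_{1\#}\lambda^n-\lambda^n\circ\theta\|_{\rm TV}\le2/n.\tag{10}
$$

By (H4), there are $\phi_0\in C_c(\mathcal M)$ with $0\le\phi_0\le1$ and a subsequence along which $\mathbb E\lambda^n(\phi_0)$ is bounded away from zero.

Let $(\phi_l)_{l\ge1}$ be dense in the unit ball of $C_0(\mathcal M)$. The vectors $(2^{-l}\lambda^n(\phi_l))_{l\ge0}$ are bounded in $L^2(\Omega;\ell^2)$. By weak compactness and Mazur's lemma, convex combinations of ever later terms of the subsequence converge in norm. After a further extraction they converge almost surely. The corresponding measures then converge vaguely to a random measure $\lambda$ of mass at most one. It depends only on $(T_n)_{n\le0}$ and satisfies $\mathbb E\lambda(\mathcal M)>0$.

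Integrals of nonnegative continuous functions are lower semicontinuous under vague convergence. Hence (10) gives $T_{1\#}\lambda\le\lambda\circ\theta$. By (9), the mass of $\lambda$ is a positive constant, so

$$
T_{1\#}\lambda=\lambda\circ\theta.\tag{11}
$$

We next pass to compact support. The function $F_\omega(y)=\int e^{-d(y,z)}\lambda_\omega(dz)$ is positive, continuous and vanishes at infinity. By (11) and nonexpansiveness, $F_{\theta\omega}(T_1y)\ge F_\omega(y)$. Let $\lambda'$ be the restriction of $\lambda$ to the compact set $\{F\ge b\}$, where $b>0$ is small enough that $\mathbb E\lambda'(\mathcal M)>0$. Then $T_{1\#}\lambda'\le\lambda'\circ\theta$. As before, $\lambda'$ has constant positive mass and satisfies (11).

Let $u_0$ be the barycenter of $\lambda'$, and put $Z=\int d^2(u_0,y)\,\lambda'(dy)$. Then

$$
Z\circ\theta\le\int d^2(T_1u_0,T_1y)\,\lambda'(dy)\le Z.
$$

By (9), equality holds. Uniqueness of the barycenter gives $u_0\circ\theta=T_1u_0$, and $u_0$ is causal by construction. $\square$

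**Theorem 1.** *Assume (H1)–(H4), and let $(u_n)$ be a causal stationary solution. There is a deterministic closed set $V\subset E$, containing $0$, with the following properties.*

*(i) The stationary solutions of (5) are exactly the sequences $u_n^v=u_n\oplus v$ with $v\in V$. All are causal, and $u_n^w\ominus u_n^v$ is a deterministic vector independent of $n$.*

*(ii) With probability one, for every $x_0\in\mathcal M$ there is a unique $v_\infty=v_\infty(x_0,\omega)\in V$ such that Algorithm 1 satisfies*

$$
d(x_n,\;u_n\oplus v_\infty)\downarrow0.
$$

*(iii) If $\theta$ is mixing, then for every $x_0$ the law of $x_n$ converges weakly to $\int\pi_v\,Q(dv)$. Here $\pi_v$ is the law of $u_0^v$ and $Q$ is the law of $v_\infty$.*

**Proof.** Define continuous random self-maps of $E$ by

$$
S_nv=T_n(u_{n-1}\oplus v)\ominus u_n.
$$

They satisfy $S_{n+k}(\omega)=S_k(\theta^n\omega)$. By Lemma 3,

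$$
\|S_nv\|\le\|v\|,\quad\text{with equality only if }S_nv=v.\tag{12}
$$

At the origin, this is the paracontraction property of [17]. Let

$$
V=\{v\in E:\ S_1v=v\text{ almost surely}\}.
$$

This set is closed and contains $0$. By separability and continuity, almost surely every $S_n$ fixes all of $V$.

*Step 1: the stationary solutions.* Each $v\in V$ gives a causal stationary solution $u^v$. For any two stationary solutions $u',u''$, observation (9) shows that $d(u_n',u_n'')$ is constant. By Lemma 3, $u_0''\ominus u_0'$ is invariant under $\theta$, hence deterministic. Taking $u'=u$ shows that $u''=u^v$ for a fixed vector $v$, which must lie in $V$. This proves (i).

Using a countable dense subset of $V$, we obtain one event of full probability on which

$$
d(u_n^v,u_n^w)=\varrho(v,w)\quad\forall n\in\mathbb Z,\ \forall v,w\in V.\tag{13}
$$

Here $\varrho$ is a deterministic metric, and by Proposition 1 it induces the topology of $V$.

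*Step 2: almost surely, $\bigcap_{n\ge1}\operatorname{Fix}S_n=V$.* Fix a countable base of open balls in $E$. Let $v\notin V$. With positive probability $S_1v\ne v$, and then $S_1$ has no fixed point in the closure of some basic ball containing $v$. So there is one basic ball $U\ni v$ with

$$
\mathbb P(\operatorname{Fix}S_1\cap\bar U=\emptyset)>0.
$$

By ergodicity, almost surely some $S_n$ with $n\ge1$ has no fixed point in $\bar U$. Countably many such balls cover $E\setminus V$, which proves the claim.

*Step 3: a uniform loss occurs infinitely often.* Choose $R_0$ with $\mathbb P(d(u_0,o)\le R_0)>0$. For $j\ge1$, let

$$
K_j=\{v\in E:\ \|v\|\le j,\ \operatorname{dist}(v,V)\ge1/j\}.
$$

By (12) and Step 2, the open sets $\{v:\|S_L\cdots S_1v\|<\|v\|\}$ increase with $L$ and almost surely cover $E\setminus V$. One of them contains the compact set $K_j$, and the loss of norm has a positive lower bound there. Consequently there are deterministic $L_j$ and $\delta_j>0$ for which the event

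$$
B_j=\big\{d(u_0,o)\le R_0,\ \ \|v\|-\|S_{L_j}\cdots S_1v\|\ge\delta_j\ \ \forall v\in K_j\big\}
$$

has positive probability. By ergodicity, almost surely, for every $j$ we have $\theta^n\omega\in B_j$ for infinitely many $n\ge0$.

*Step 4: convergence.* Fix $\omega$ outside the null sets above, none of which depends on $x_0$. Put $v_n=x_n\ominus u_n$, so that $v_n=S_nv_{n-1}$. The norms $\|v_n\|$ decrease to a limit. Hence $\|v_n\|-\|v_{n+L_j}\|<\delta_j$ for all large $n$.

If in addition $\theta^n\omega\in B_j$ and $j\ge\|v_0\|$, it follows that $\operatorname{dist}(v_n,V)<1/j$. We can therefore choose $n_k\to\infty$ with

$$
v_{n_k}\to v_\infty\in V,\qquad d(u_{n_k},o)\le R_0.
$$

Since $\oplus$ is uniformly continuous on compact sets, $d(x_{n_k},u_{n_k}\oplus v_\infty)\to0$. Both $(x_n)$ and $(u_n\oplus v_\infty)$ are trajectories of the same nonexpansive maps, so their distance decreases to zero along the whole sequence. Uniqueness follows from (13). This proves (ii).

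*Step 5: the laws.* For each $w\in V$, we have $\varrho(v_\infty,w)=\lim_nd(x_n,u_n^w)$. Thus $v_\infty$ is jointly measurable in $(x_0,\omega)$. If $\theta$ is mixing, then for bounded continuous $g,h$,

$$
\mathbb E[g(u_n)h(v_\infty)]\to\mathbb Eg(u_0)\;\mathbb Eh(v_\infty).
$$

So $(u_n,v_\infty)$ converges in law to the product of its marginals. Continuity of $\oplus$ and (ii) give (iii). $\square$

**Corollary 1.** *Assume (H1), and let $J_1,\dots,J_m$ be steps or flow maps. If $G=J_m\cdots J_1$ has a bounded orbit, then Algorithm 2 converges to a fixed point of $G$ from every starting point.*

**Proof.** Apply Theorem 1 with $\Omega$ a single point and $T_n=G$. $\square$

Under (H1), the cyclic rule therefore solves every periodic system (4) with continuous monotone fields that has a periodic solution. It solves the SVI (3) whenever that system is solvable and its forward steps are averaged. Cyclic projections onto any number of closed convex sets converge whenever a cycle exists.

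Likewise, if a smooth time-periodic convex gradient flow has one bounded trajectory, then every trajectory is asymptotic to a periodic one. For periodic forcing in Hilbert space, results of this kind go back to Baillon and Haraux [18].

**Example 1.** Hypothesis (H1) cannot be omitted from Theorem 1. We adapt the twisting mechanism of [7] to resolvents.

Give $\mathbb R^2$ the metric $dr^2+(r+ak(r))^2d\vartheta^2$, where $k$ is smooth and convex, vanishes near $0$ and has slope $1$ on $[1,\infty)$. The curvature is nonpositive, is supported in the unit disk and has integral $-2\pi a$. For small $a>0$, three equally spaced points $p_0=p_3,p_1,p_2$ on the circle $r=4$ span a geodesic triangle containing the closed unit disk in its interior.

Put $J_ix=x\oplus(p_i\ominus p_{i-1})$. This map is firmly nonexpansive, being a resolvent of the gradient of a Busemann function. The line through $p_{i-1}$ and $p_i$ has a flat tubular neighborhood, on which $J_i$ is a translation. By the Gauss–Bonnet theorem, $J_3J_2J_1$ rotates a small disk about $p_0$ through the angle $2\pi a$. The orbits in this disk other than $p_0$ do not converge.

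### 3.2. The Second Algorithm: Independent Sampling

> **Algorithm 3: The independent rule.**
>
> **Initialization:** Choose a probability measure $\nu$ on $\mathcal N$ and $x_0\in\mathcal M$, and put $n=1$.
>
> **Step 1.** Draw $T_n$ from $\nu$, independently of the earlier draws.
>
> **Step 2.** Compute $x_n=T_nx_{n-1}$, increase $n$ by one and return to Step 1.

For the rate estimate we use a special case.

> **Algorithm 4: Uniform sampling on a bounded set.**
>
> Let $C$ be closed and convex with diameter $D<\infty$. Let $J_1,\dots,J_m$ be resolvents as in Lemma 1, or proximal maps, with constraint set $C$. Run Algorithm 3 from $x_0\in C$, drawing the index of the map uniformly.

Here $\theta$ is the shift on $(\mathcal N^{\mathbb Z},\nu^{\otimes\mathbb Z})$, which is mixing. The iterates form a Markov chain with transition operator $\mathcal P\phi(x)=\int\phi(Tx)\,\nu(dT)$.

In this setting (H4) is equivalent to the existence of an invariant probability measure. The law of a causal stationary solution is invariant. Conversely, comparison with a chain started from an invariant law gives tightness.

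**Theorem 2.** *Assume (H1), (H3) and (H4). Then Algorithm 3 converges in distribution to an invariant measure from every starting point. The measures $\pi_v$, $v\in V$, are distinct, and the invariant probability measures are exactly their mixtures. If the invariant measure is unique, then almost surely $d(x_n,u_n)\to0$ for all starting points simultaneously.*

**Proof.** Each $\pi_v$ is invariant, because $u_0^v$ is independent of $T_1$. Theorem 1(iii) gives convergence to a mixture of the $\pi_v$. Integrating this convergence over $x_0$ against an invariant measure shows that this measure is itself such a mixture.

For $v\ne w$, let $e=u_0^w\ominus u_0^v\ne0$, and let $b$ be the Busemann function of the ray from $o$ in the direction $e$. Then $b(u_0^w)=b(u_0^v)-\|e\|$, so $\pi_v\ne\pi_w$. Uniqueness of the invariant measure thus forces $V=\{0\}$, and Theorem 1(ii) applies. $\square$

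**Remark 1.** Theorem 2 can apply when none of the individual problems is solvable. Sample uniformly the proximal maps, with $C=\mathcal M$ and a common step $\mu$, of finitely many convex $\ell$-Lipschitz functions, such as Busemann functions. Suppose that their mean $f$ has bounded sublevel sets. With $x_0=w=o$, inequality (8) yields

$$
\frac1n\sum_{k=0}^{n-1}\mathbb Ef(x_k)\le f(o)+\frac{\mu\ell^2}2.
$$

Markov's inequality then gives (H4).

We now remove (H1). For firmly nonexpansive maps, the next lemma is contained in [6].

**Lemma 5.** *In any Hadamard manifold, let $J$ be a step or a composition of two steps. If $J$ has a fixed point, then $(J^kx)$ converges for every $x$.*

**Proof.** The identity is a step, so we may write $J=J''J'$. Let $Jp=p$. The distances $d(J^kx,p)$ decrease, so a cluster point $z$ exists and satisfies $d(Jz,p)=d(z,p)$.

Apply Lemma 2 to both factors. Since $\nabla_t\partial_sc=\nabla_sY=0$, the vector $\exp_p^{-1}Jz$ arises from $\exp_p^{-1}z$ by parallel transport from $p$ to $J'p$ and back along the same geodesic. Hence $Jz=z$, and $d(J^kx,z)$ decreases to zero. $\square$

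**Theorem 3.** *Let $\mathcal M$ be any Hadamard manifold. Assume (H4), and suppose that the support of $\nu$ contains a map $J$ with $d(J^kx,J^{k+1}x)\to0$ for all $x$. Then Algorithm 3 converges in distribution to an invariant measure from every starting point.*

*For resolvents and for projected averaged forward steps, the assumption on $\nu$ holds if the sampled VIP (2) is solvable with positive probability. For these maps, both assumptions hold if the sampled set is bounded with positive probability.*

**Proof.** We use the method of equicontinuous Markov operators [19]. Fix $x_0$. By Lemma 4, the Cesàro averages of the laws of $x_n$ have a subsequential weak limit $\pi$, which is invariant. Let $\Sigma=\operatorname{supp}\pi$. Since $\pi$ is the image of $\nu\otimes\pi$ under the continuous map $(T,z)\mapsto Tz$, every $T\in\operatorname{supp}\nu$ maps $\Sigma$ into itself.

Let $\phi$ be bounded and $1$-Lipschitz. The functions $\mathcal P^n\phi$ are uniformly bounded and $1$-Lipschitz. A diagonal argument gives $n_l\to\infty$ such that $\mathcal P^{n_l+j}\phi\to h_j$ pointwise for every $j\in\mathbb Z$. Then $\mathcal Ph_j=h_{j+1}$. Since $\|\mathcal P^n\phi\|_{L^2(\pi)}$ is nonincreasing, all $h_j$ have the same norm. Therefore

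$$
\iint\big(h_j(Tz)-h_{j+1}(z)\big)^2\,\nu(dT)\,\pi(dz)=\|h_j\|_{L^2(\pi)}^2-\|h_{j+1}\|_{L^2(\pi)}^2=0.
$$

By continuity, $h_j(Jz)=h_{j+1}(z)$ for all $z\in\Sigma$. For such $z$,

$$
|h_1(z)-h_0(z)|=|h_{-k}(J^{k+1}z)-h_{-k}(J^kz)|\le d(J^{k+1}z,J^kz)\to0.
$$

Thus $\mathcal Ph_0=h_0$ in $L^2(\pi)$. It follows that $\|\mathcal P^n\phi-h_0\|_{L^2(\pi)}$ is nonincreasing, and it tends to zero along $(n_l)$. By the common Lipschitz bound, $\mathcal P^n\phi\to h_0$ pointwise on $\Sigma$.

Put $\psi_n=\sup_{i,j\ge n}|\mathcal P^i\phi-\mathcal P^j\phi|$. These functions are bounded and continuous, decrease with $n$, and tend to zero on $\Sigma$. They satisfy $\psi_{n+k}\le\mathcal P^k\psi_n$. Averaging over $k$ along the subsequence that defines $\pi$, we obtain

$$
\lim_{N\to\infty}\psi_N(x_0)\le\int\psi_n\,d\pi\quad\forall n.
$$

The right side tends to zero. Hence $\mathcal P^n\phi(x_0)$ converges, necessarily to $\int\phi\,d\pi$. This proves convergence in distribution.

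A set of positive $\nu$-measure meets $\operatorname{supp}\nu$, so Lemma 5 gives the assertion about solvable VIPs. A nonexpansive map into a bounded closed convex set has a fixed point, by Lemma 4 with $\Omega$ a single point. This gives the last assertion. $\square$

Let $W_n$ be the $1$-Wasserstein distance between the laws of $x_n$ and $x_{n+1}$:

$$
W_n=\sup\{|\mathbb E\phi(x_n)-\mathbb E\phi(x_{n+1})|:\ \phi\text{ is }1\text{-Lipschitz}\}.
$$

It is the fixed-point residual of the law of $x_n$.

**Theorem 4.** *Let $m,n\ge2$ and $\varepsilon=\log m/\log n$.*

*(i) In every Hadamard manifold, Algorithm 4 satisfies $W_n\le6D\sqrt\varepsilon$. If the maps are proximal maps, then $W_n\le16D\varepsilon$.*

*(ii) For every $n\ge m\ge3$, there is an instance of Algorithm 4 in the hyperbolic plane, depending on $m$ and $n$, whose maps are proximal maps of distance functions and for which $W_n\ge D\varepsilon/25$.*

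**Proof.** (i) Write $J=J_1$ and $\delta_L=\sup_{x\in C}d(J^{L-1}x,J^Lx)$. Fix $x\in C$ and a fixed point $p$ of $J$. The numbers $e_k=d(J^{k-1}x,J^kx)$ are nonincreasing. Firm nonexpansiveness and strong convexity of $d^2(\cdot,p)$ give

$$
e_k^2\le d^2(J^{k-1}x,p)-d^2(J^kx,p).
$$

Hence $\delta_L\le D/\sqrt L$.

For a proximal map, take for $p$ a minimizer of $f$ on $C$ and argue as in Hilbert space [20]. Inequality (8) with $w=J^{k-1}x$ gives $\mu f(J^{k-1}x)-\mu f(J^kx)\ge e_k^2$. Thus $\mu(f(J^kx)-f(p))\ge(L-k)e_L^2$ for $k\le L$. Summing (8) with $w=p$ now gives

$$
D^2\ge\sum_{k=1}^L(2(L-k)+1)e_L^2=L^2e_L^2.
$$

In this case $\delta_L\le D/L$.

Put $L=\lfloor1/(4\varepsilon)\rfloor$. If $L=0$, both asserted bounds exceed $D$. Otherwise $1/L\le8\varepsilon$ and $n\ge m^{4L}$. Let $K=\lfloor(n+1)/L\rfloor$, so that $K\ge n/(2L)$.

For $0\le j<K$, let $E_j$ be the event that index $1$ is drawn at the $L-1$ times following $jL$. Let $E_j'$ be the event that it is drawn at the $L$ times following $jL$. Conditionally on these events, we have, respectively,

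$$
x_n=\Phi J^{L-1}x_{jL}\qquad\text{and}\qquad x_{n+1}=\Phi J^Lx_{jL}.
$$

In both cases $\Phi$ is a composition of $n+1-(j+1)L$ independent draws, independent of $x_{jL}$. For a $1$-Lipschitz $\phi$, it follows that

$$
\big|\mathbb E[\phi(x_n)\mid E_j]-\mathbb E[\phi(x_{n+1})\mid E_j']\big|\le\delta_L.\tag{14}
$$

The average of the measures $\mathbb P(\cdot\mid E_j)$ has density $K^{-1}m^{L-1}\sum_j\mathbf 1_{E_j}$. The events $E_j$ are independent, so this density has mean $1$ and variance at most $m^L/K$. The same holds for the average of the measures $\mathbb P(\cdot\mid E_j')$.

After adding a constant to $\phi$, we may assume $|\phi|\le D/2$ on $C$. Averaging (14) and using the Cauchy–Schwarz inequality gives

$$
W_n\le\delta_L+D\sqrt{m^L/K}\le\delta_L+D\sqrt{2L\,8^{-L}}\le\delta_L+D/L.
$$

Both bounds follow.

(ii) Put $R=1+\lceil\log(4n+4)/\log(m-1)\rceil$. For $n\ge m\ge3$,

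$$
\frac{\log(4n+4)}{\log n}\cdot\frac{\log m}{\log(m-1)}\le\frac{\log16}{\log3}\cdot\frac{\log3}{\log2}=4.
$$

Hence $R\le2+4/\varepsilon\le6/\varepsilon$.

Work in the plane of curvature $-\kappa$. Place $a_1,\dots,a_m$ at equal angles on the circle of radius $R$ about $o$. Take $C=\bar B(o,R)$, $f_i=d(\cdot,a_i)$, $\mu=1$ and $x_0=o$. Then $D=2R\le12/\varepsilon$.

Let $\Gamma=\bigcup_i[o,a_i]$, with its path metric $d_\Gamma$. The hyperbolic law of cosines gives

$$
d\le d_\Gamma\le d+\eta\quad\text{on }\Gamma,\qquad\eta=\kappa^{-1/2}\log\frac2{\sin^2(\pi/m)}.
$$

Define a chain $(y_k)$ in $\Gamma$ with $y_0=o$, driven by the same indices as $(x_k)$. When $i$ is drawn, it moves the distance $\min\{1,d_\Gamma(y,a_i)\}$ along $\Gamma$ toward $a_i$.

Consider one such move $y\mapsto y'$, and put $H(r)=\min_{0\le s\le r}(r-s+s^2/2)$. This function is $1$-Lipschitz. The proximal objective $f_i+\frac12d^2(y,\cdot)$ has minimum $H(d(y,a_i))$, and its value at $y'$ is at most $H(d_\Gamma(y,a_i))$. By (8), $d(J_iy,y')\le\sqrt{2\eta}$. Nonexpansiveness then gives

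$$
d(x_k,y_k)\le k\sqrt{2\eta}.\tag{15}
$$

While $0<d(y_k,o)<R$, this integer increases by one with probability $1/m$ and otherwise decreases by one. During such an excursion, $(m-1)^{d(y_k,o)}$ is a martingale. So an excursion from $o$ reaches distance $R$ with probability at most $(m-1)^{1-R}$.

By the choice of $R$, with probability at least $3/4$ no excursion does so by time $n+1$. On that event, $d(y_k,o)\equiv k\pmod2$ for all $k\le n+1$. The function $\phi(x)=\operatorname{dist}(d(x,o),2\mathbb Z)$ is $1$-Lipschitz with values in $[0,1]$, and therefore

$$
|\mathbb E\phi(y_n)-\mathbb E\phi(y_{n+1})|\ge\tfrac34-\tfrac14=\tfrac12.
$$

For large $\kappa$, estimate (15) yields $W_n\ge12/25\ge D\varepsilon/25$. Rescaling the metric and the step size makes the curvature $-1$ and preserves $W_n/D$. $\square$

For $m\ge3$ proximal maps, the worst-case number of iterations needed to reach $W_n\le\tau D$ is thus $m^{\Theta(1/\tau)}$ as $\tau\to0$. For a single proximal map, the proof above gives $O(1/\tau)$.

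**Remark 2.** Two questions remain open here. We do not know whether the bound of order $\sqrt\varepsilon$ for general resolvents is sharp. We also do not know whether, for resolvents on manifolds that violate (H1), Theorem 3 needs its assumption on $\nu$. In singular spaces it does. On three rays joined at a point, the chain that starts at the junction and takes unit steps toward a uniformly chosen end is positive recurrent and has period two.
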